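\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\link}{\widetilde{\mathcal E}}

\begin{document}

\title{No fault-tolerance threshold for coherent routing at polynomial communication cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A packet sent along a superposition of routes can explore a network at a small fraction of the classical communication cost, provided that the links preserve the superposition. We ask whether error correction can remove this proviso. We consider independent noisy links that preserve the vacuum and nodes with perfect quantum processors, and we charge for each packet and for each node that transmits unprompted. The answer depends on the largest singular value $s$ of the vacuum interference operator of a link. For fixed $s<1$, the traffic of every protocol of cost $M$ is confined, up to a small error, within $O(\log M)$ hops of locations already known to the environment. In networks of bounded degree, every such protocol with classical inputs and outputs and no prior entanglement can then be simulated with polynomially many classical messages. We deduce that, without prior entanglement, coherent routing can be made fault tolerant at polynomial cost if and only if $s=1$. A polynomial advantage survives the noise, and its degree diverges as $s\to1$. In particular, for $1/2\le s<1$, sending a bit across a welded-tree network of $N$ nodes without prior entanglement costs $N^{\Theta(\log(1/s))}$.
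\end{abstract}

\maketitle

\section{Introduction}

A quantum network can place the route of a message in superposition, as well as its content. Interference between routes filters errors \cite{gisin} and increases communication capacities \cite{ck,abbott}. It also saves communication, because a single packet can visit many nodes at once. Dufoulon, Magniez and Pandurangan used this effect to elect a leader with a number of messages nearly linear in the number of nodes \cite{dmp1,dmp2}, whereas classical protocols need a number proportional to the number of edges \cite{kutten}. Le Gall, Luce, Marchand and Roget found networks in which classical data reaches its receiver with exponentially fewer messages than in any classical protocol \cite{legall}. These savings were derived for noiseless links.

Noisy routes through many intermediate nodes were studied by Kristj\'ansson, Zhong, Munson and Chiribella \cite{kzmc}. They considered one particle on two superposed chains of channels, each of which would on its own lose all information. They proved that a positive classical capacity survives at infinite length exactly when the vacuum interference operator has singular value 1. Any path dephasing or photon loss violates this condition. This leaves a basic question open. Can nodes with memories, many particles and error-correcting codes protect a superposition of routes, once the noise is below some threshold? The standard remedy is to encode the absence of a message as a codeword too, but then every link is used in every round and the saving is gone. Arunachalam \emph{et al.}\ raised the same difficulty for the error correction of quantum random access memory \cite{arun}. The closest lower bounds concern particular problems with a noisy oracle, such as search \cite{regev,rosmanis} and collision finding \cite{hamoudi}. They exclude polynomial speed-ups, and so do not rule out fault tolerance at polynomial cost. Indeed, for the faulty oracle of Ref.~\cite{regev}, every algorithm can be protected at such a cost \cite{lolck}.

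In this paper, we show that coherent routing has no threshold of this kind. We assume independent links that preserve the vacuum, and our cost counts both packets and nodes that transmit unprompted. Our main result is that noise localises the traffic of every protocol, whatever the task and whatever the nodes do. For protocols without prior entanglement, it follows that the singular-value condition of Ref.~\cite{kzmc} is necessary and sufficient for fault tolerance at polynomial cost. When the condition fails, the exponential saving of Ref.~\cite{legall} becomes at most polynomial, and the saving for leader election in general networks becomes at most a constant factor. We also quantify what remains. For weak noise and bounded degree, we determine to within an additive 1 the largest exponent by which coherent routing can outperform definite routes, measured by the number of links that the latter must use.

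\section{Results}

{\bf Protocols with coherent routing.}
A network is a finite connected graph in which each edge carries two links, one in each direction. A link acts on a space $\mathcal H\oplus\mathbb C\ket{\vac}$, where $\mathcal H$ has any finite dimension. A state in $\mathcal H$ is called a \emph{packet}. It may be one photon or a whole codeword. Each use of a link independently applies a channel $\link$ that maps the vacuum to itself. Packets may be lost.

Such a channel has Kraus operators of the form
\begin{equation}\label{eq:kraus}
K_0=F\oplus\ket{\vac}\bra{\vac},\qquad K_i\ket{\vac}=0\quad(i\ge1),
\end{equation}
where $F$ is the vacuum interference operator \cite{ck} (see Methods). We write $\|F\|$ for its largest singular value. Path dephasing with probability $p$ has $F=(1-2p)I$. A fibre of transmissivity $\eta$ has $\|F\|=\sqrt\eta$, however many photons a packet may contain.

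A protocol runs for $T$ rounds, starting with the vacuum in all ports. In each round, every node applies an arbitrary channel from its memory and incoming ports to its memory and outgoing ports, and then the links act. Outputs are produced locally at the end. The operations of a node may depend on its identifier, its degree, its input and shared classical randomness. They may also depend on the family of networks for which the protocol is designed. Identifiers are distinct and local computation is free. Unless stated otherwise, the memories may initially hold quantum inputs and entanglement.

A node is a \emph{relay} if its memory starts in an \emph{idle} subspace with the following property: when the node is idle and receives only vacuum, it stays idle and emits only vacuum. The idle subspace may vary with the round. This extends the intermediate operations of Ref.~\cite{kzmc} to nodes with memory. Once a relay receives a packet, it may create new packets, store information, or return coherently to the idle subspace. The other nodes are \emph{initiators}. The role of a node is determined by the same local data as its operations.

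A protocol has \emph{cost} $M\ge1$ if it never has more than $M$ initiators and the expected number of packets entering the links, summed over all rounds, is at most $M$. The bound on initiators is automatic for the worst-case packet count used in Refs.~\cite{dmp1,legall}: without prior entanglement, any protocol with worst-case count $M$ has cost $2M$ (Lemma~\ref{lem:init} in Methods).

We compare these protocols with \emph{definite routing}, in which each node measures which of its outgoing ports are occupied before every transmission. We grant this benchmark noiseless links, so it can carry quantum data but cannot superpose routes.

\medskip
{\bf Localisation of the traffic.}
Imagine that the environment of each link records whether $K_0$ or one of the other Kraus operators has acted. We call the second outcome a \emph{flag}. The record does not affect the state of the nodes, who need not have access to it. An empty link is never flagged, while an occupied link is flagged with probability at least $1-\|F\|^2$.

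Let $J_t$ consist of the initiators and the two ends of every link flagged in the first $t$ rounds. We call these nodes \emph{revealed}. Let $w_t(r)$ be the probability that a measurement of the outgoing ports in round $t$, in an otherwise undisturbed run, finds a packet leaving a node at distance at least $r$ from $J_{t-1}$.

\begin{theorem}\label{thm:loc}
Let $\|F\|\le s$ with $0<s<1$, let $1<\lambda<s^{-2}$, and set
\begin{equation}
C=4\left(\frac{1-s^2}{1-\lambda s^2}\right)^2 .
\end{equation}
Every protocol of cost $M$, in every network, satisfies
\begin{equation}\label{eq:loc}
\sum_{t=1}^T w_t(r)\le CM\lambda^{-r}\qquad\text{for all } r\ge0 .
\end{equation}
For $\lambda=1/s$, one has $C\le16$.
\end{theorem}

The proof is in Appendix~\ref{app:loc}. The bound does not depend on the network, the number of rounds or the size of the memories. The limit $s^{-2}$ on $\lambda$ cannot be raised, since for $\|F\|=s$ a single particle can travel $r$ hops unflagged with probability $s^{2r}$.

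The difficulty in the proof is that a protocol need not start afresh after an error. It can leave information at intermediate nodes and resume from there, as a repeater does. The reason this does not help is that a flag shortens the distance to the revealed set along the whole trail behind it. We capture this effect by the least weight of a set of nodes connecting all the activity in the network to the revealed set.

\medskip
{\bf Simulation with definite routes.}
The revealed set is classical. Theorem~\ref{thm:loc} suggests that one can operate all the links near this set and switch off the rest. Let $V(r)$ be an upper bound on the number of links leaving the nodes at distance less than $r$ from any one node.

\begin{theorem}\label{thm:sim}
In the setting of Theorem~\ref{thm:loc}, let $0<\delta<1$ and
\begin{equation}\label{eq:r}
r=\left\lceil\log_\lambda(4CM/\delta^2)\right\rceil .
\end{equation}
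\begin{enumerate}
\item There is a protocol with definite routing, with the same initiators and initial state, that reproduces the final state within trace distance $\delta$ in $rT$ rounds. With probability at least $1-2\delta$, it uses at most $3MV(r)/\delta$ different links, each at most $2T$ times.
\item Suppose that the inputs and outputs are classical and there is no prior entanglement. Then a classical protocol with shared randomness reproduces the joint distribution of the outputs within total variation distance $3\delta$. It never sends more than $O(M^6V(r)^2/\delta^3)$ messages, whatever the value of $T$. Each message contains a bounded number of identifiers, degrees, port numbers and inputs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sim}. For fixed $s$ and $\delta$, the first simulation uses $O(M\log^D(2M))$ links on a $D$-dimensional cubic lattice. In a network of degree at most $\Delta\ge3$, one can take
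\begin{equation}\label{eq:vol}
V(r)=5(\Delta-1)^r ,
\end{equation}
so the number of links in the first simulation and the number of messages in the second are polynomial in $M$.

The degree of the first polynomial is close to optimal. Define
\begin{equation}
\alpha=\frac{\log(\Delta-1)}{\log(1/s^2)} .
\end{equation}

\begin{theorem}\label{thm:exp}
Fix $\Delta\ge3$, $0<\delta\le1/10$ and any link with $\|F\|=s\in(0,1)$. Say that $L$ links suffice for a protocol if definite routing, with the same initiators and initial state, reproduces its final state within trace distance $\delta$ and uses at most $L$ different links with probability at least $1-2\delta$. In networks of degree at most $\Delta$:
\begin{enumerate}
\item $M^{\alpha+1+o(1)}$ links suffice for every protocol of cost $M$.
\item If $\alpha>1$, there are protocols of arbitrarily large cost $M$ for which $M^{\alpha-o(1)}$ links are necessary.
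\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exp}. The protocols in the second part distribute entanglement by sending independent particles down trees. Thus no error correction can improve on the exponent achieved by plain repetition by more than 1. For example, with degree 3 and fibres that lose a tenth of their photons, the largest exponent lies between $6.5$ and $7.6$.

\medskip
{\bf Transmission of classical data through welded trees.}
A welded tree of height $n$ consists of two complete binary trees of height $n$, whose leaves are joined by a cycle that alternates between the trees \cite{childs}. It has $N=2^{n+2}-2$ nodes. The sender and the receiver are the two roots, and the sender holds one bit. Identifiers have $O(n)$ bits, and the nodes know $n$ but do not know where their ports lead. Let $M_n$ be the least cost of a protocol without prior entanglement that delivers the bit with probability at least $3/4$ in every such network. For noiseless links, $M_n$ is polynomial in $n$, while the classical cost is exponential \cite{legall}.

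\begin{theorem}\label{thm:weld}
There are absolute constants $c_1,c_2>0$ such that, for every link with $\|F\|=2^{-\kappa}$, $0\le\kappa\le1$, and every $n\ge3$,
\begin{equation}
c_1\,2^{\kappa n/200}\le M_n\le c_2\,n^7\,2^{16\kappa n}.
\end{equation}
If $\|F\|<1/2$, the lower bound holds with $\kappa=1$.
\end{theorem}

The proof is in Appendix~\ref{app:weld}. For fixed $0<\kappa\le1$, the cost is $N^{\Theta(\kappa)}$. Delocalising classical data therefore keeps a polynomial advantage over weakly noisy links, of degree proportional to $1/\kappa$. The cost is polynomial in $n$ if and only if the links improve with the size of the network, so that $\kappa=O(n^{-1}\log n)$.

\medskip
{\bf Characterisation of the links permitting fault-tolerant routing.}
We can now answer the question in the Introduction.

\begin{theorem}\label{thm:char}
Let $\link$ be a link with vacuum interference operator $F$, and consider protocols without prior entanglement. The following are equivalent:
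\begin{enumerate}
\item There is a polynomial $P$ such that every protocol of cost $M$ for noiseless links can be simulated within trace distance $1/10$, in the same networks, by a protocol of cost $P(M)$ that uses $\link$.
\item A bit can be sent through welded trees using $\link$ at cost $M_n=2^{o(n)}$.
\item $F$ has singular value 1.
\end{enumerate}
When these conditions hold, there is an exact simulation of cost $M$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. Links with $\|F\|<1$ lie arbitrarily close to the noiseless link, so no positive noise threshold guarantees the first condition.

\medskip
{\bf Dense networks.}
Theorem~\ref{thm:sim} gives no information when a ball of radius $r$ covers the network. This is the regime in which coherent routing saves the most for leader election, the task of making exactly one node declare itself the leader. With noiseless links, $N\,\mathrm{polylog}\,N$ packets suffice in any network of $N$ nodes, given an upper bound on $N$ that is polynomial in $N$ \cite{dmp2}. With noisy links, the classical scaling returns.

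\begin{theorem}\label{thm:lead}
Let $\|F\|\le s<1$. Suppose that a protocol without inputs or prior entanglement, and with any number of initiators, elects a leader with probability at least $9/10$ in every network of at most $2N$ nodes. Then, in every bridgeless network with $N$ nodes and $m$ edges, there is a choice of identifiers for which it sends at least $(1-s^2)m/2200$ packets on average.
\end{theorem}

The proof is in Appendix~\ref{app:lead}. The result is a counterpart for networks of Rosmanis's bound on noisy search \cite{rosmanis}.

\section{Discussion}

The content and the route of a message behave differently under noise. An error-correcting code can hide the content from the environment. To hide the route, one must also send packets along routes that were not taken, and these packets are the resource that coherent routing was meant to save. Theorem~\ref{thm:loc} turns this observation into a bound on all protocols of a given cost: the distance over which the traffic can remain hidden grows only logarithmically with the cost. The singular value identified in Ref.~\cite{kzmc} for one particle on two chains sets this distance for any number of particles in any network.

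Three restrictions should be kept in mind. First, the noise is independent between uses of the links, and the links do not create packets. Second, Theorems~\ref{thm:loc}--\ref{thm:char} charge for initiators. They give no useful bound when very many nodes each emit with a tiny amplitude, so that the number of packets is small on average but large in the worst case. Third, for tasks with quantum inputs or outputs we bound the number of different links used, and the number of packets in the simulation has an extra factor $T$. It remains open whether the second restriction can be lifted, and where between $\alpha$ and $\alpha+1$ the exponent of Theorem~\ref{thm:exp} lies.

\section{Methods}

{\em Kraus operators of a link.}
Since $\link$ fixes the pure state $\ket{\vac}$, any Kraus operators $\widetilde E_i$ satisfy $\widetilde E_i\ket{\vac}=\beta_i\ket{\vac}$, with $\sum_i|\beta_i|^2=1$. A unitary change of Kraus representation gives $K_0=\sum_i\bar\beta_i\widetilde E_i$, which fixes the vacuum, and further operators that annihilate it. For $\ket\psi\in\mathcal H$, trace preservation gives
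\begin{equation}
0=\sum_i\bra{\vac}K_i^\dag K_i\ket\psi=\bra{\vac}K_0\ket\psi .
\end{equation}
This proves Eq.~\eqref{eq:kraus}. Below, $\ket\phi$ and $\ket\zeta$ denote unit vectors with $F\ket\phi=\|F\|\,\ket\zeta$.

\medskip
{\em Blocking links.}
Suppose that in each round some links are declared \emph{blocked}, depending on the initiators and the earlier flags. In the \emph{truncated run}, one measures whether each blocked link is occupied, and replaces any packet found with the vacuum before the link acts. Let $q$ be the probability that a packet is ever removed. Let $w$ be the sum over rounds of the probability that some blocked link is occupied in the original run.

We need an error bound that does not grow with the number of rounds. The first part of the following lemma is a form of Gao's quantum union bound \cite{gao,odonnell}.

\begin{lemma}\label{lem:block}
One has $q\le4w$, and the final states of the two runs, including the flags, are within trace distance $2\sqrt w$. If $\|F\|\le s<1$, they are also within trace distance $[4q/(1-s^2)]^{1/4}$.
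\end{lemma}

\begin{proof}
Purify the initial state, the randomness and all operations, keeping the flags in a register. Let $\Pi_t$ project onto the states in which some blocked link is occupied in round $t$. Let $\psi_t$ be the vector just before the links act in round $t$, and let $\psi$ be the final vector. Define $\chi_t$ and $\chi$ in the same way for the evolution in which $I-\Pi_t$ is applied before the links act, with $\chi_t$ taken just before this projection. Then
\begin{equation}
w=\sum_t\|\Pi_t\psi_t\|^2,\qquad q=\sum_t\|\Pi_t\chi_t\|^2=1-\|\chi\|^2 .
\end{equation}
Only the projections change the inner product of the two vectors, so
\begin{equation}\label{eq:overlap}
|1-\langle\psi|\chi\rangle|=\Big|\sum_t\bra{\psi_t}\Pi_t\ket{\chi_t}\Big|\le\sqrt{wq}.
\end{equation}
Since $|\langle\psi|\chi\rangle|\le\sqrt{1-q}\le1-q/2$, we obtain $q\le4w$.

The truncated run has a purification equal to $\chi$ plus a vector in which an extra register records a removal. The latter is orthogonal to $\psi$. The trace distance is therefore at most
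\begin{equation}\label{eq:dist}
\sqrt{1-|\langle\psi|\chi\rangle|^2}\le(4wq)^{1/4}\le2\sqrt w .
\end{equation}

For the last claim, let $Z_t$ project onto the records in which no link was flagged while blocked before round $t$. It commutes with $\Pi_t$ and fixes $\chi_t$. Thus Eq.~\eqref{eq:overlap} and the first inequality of Eq.~\eqref{eq:dist} hold with $w$ replaced by $w'=\sum_t\|\Pi_tZ_t\psi_t\|^2$. In the original run, the first flag on a blocked link occurs in round $t$ with probability at least $(1-s^2)\|\Pi_tZ_t\psi_t\|^2$. These events are disjoint, so $w'\le1/(1-s^2)$.
\end{proof}

{\em Worst-case packet counts.}
For a fixed value of the randomness, let $M_t$ be the largest number of packets that has non-zero probability in round $t$. The worst-case count is the maximum of $\sum_tM_t$ over the randomness.

\begin{lemma}\label{lem:init}
A protocol with arbitrary local operations, no prior entanglement and worst-case count $M\ge1$ can be implemented with cost $2M$.
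\end{lemma}

\begin{proof}
Fix the randomness, so that the initial state is a product. Let each node keep a purification of its state and apply isometries, and purify the links as well. Define the \emph{silent run} of a node $v$ by feeding it only vacuum. Let $\tau_v$ be the first round in which its silent run emits a packet with non-zero probability. If there is no such round, $v$ is a relay, with idle subspace spanned by its silent state. Declare all other nodes to be initiators. We must show that there are at most $2M$ of them.

Let $S_t$ and $I_t$ be the sets of initiators with $\tau_v=t$ and $\tau_v>t$, respectively. At the end of round $t$, call a node of $I_t$ \emph{undisturbed} if its memory is in the silent state and its incoming ports are empty, and \emph{disturbed} on the orthogonal subspace. Let $k_t$ be the largest number of disturbed nodes in $I_t$ that has non-zero probability. Then $k_0=k_T=0$.

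Consider the end of round $t-1$, and let $k'$ be the largest possible number of disturbed nodes in the subset $I_t$ of $I_{t-1}$. The next isometry of a node in $I_t$ maps its undisturbed state to its silent state with empty outgoing ports. At most $M_t$ nodes then receive a packet, so $k_t\le k'+M_t$.

Among the possible sets $D\subseteq I_{t-1}$ of disturbed nodes with $|D\cap I_t|=k'$, choose one that is maximal under inclusion. Project onto the event that all nodes of $D$ are disturbed. By maximality, the nodes of $S_t\setminus D$ are then in the product of their undisturbed states, so they all emit in round $t$ with non-zero probability. The projection acts on other nodes, so this event also has non-zero probability without it. Hence
\begin{equation}
M_t\ge|S_t|-|D\cap S_t|\ge|S_t|-(k_{t-1}-k').
\end{equation}
The two bounds give $k_t\le k_{t-1}-|S_t|+2M_t$. Summing over $t$ yields $\sum_t|S_t|\le2M$.
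\end{proof}

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{thm:loc}}\label{app:loc}

Fix the shared randomness; we average over it at the end. We may assume that there is an initiator, since otherwise no packet is sent. Write $d(v,J)$ for the distance in the network from a node $v$ to a set $J$, and put
\begin{equation}
a=\frac{\lambda(1-\lambda s^2)}{\lambda-1},\qquad b=\frac{1-s^2}{\lambda-1}.
\end{equation}
Then $a=\lambda(b-s^2)>0$ and $b(1+\lambda)\le2\lambda b=a\sqrt C$.

\medskip
{\em The potential.}
For sets of nodes $A$ and $J\neq\emptyset$, call $S$ a \emph{scaffold} for $(A,J)$ if $S\supseteq A\cup J$ and every node of $S$ is joined to $J$ by a path inside $S$. Define
\begin{align}
\Gamma(S,J)&=\sum_{v\in S}\big(\lambda^{d(v,J)}-1\big),\\
\Phi(A,J)&=\min\{\Gamma(S,J):S\text{ a scaffold for }(A,J)\}.
\end{align}
The function $\Phi$ is non-negative, is non-decreasing in $A$, and vanishes when $A\subseteq J$.

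\medskip
{\em One packet.}
Let $S$ be a scaffold, let $u\to v$ be a link with $u\in S$, and put $k=d(u,J)$. Add $v$ to $S$. With some probability $p\ge1-s^2$, also add $u$ and $v$ to $J$. In either case, $S$ remains a scaffold. We claim that the change in $\Gamma$ satisfies
\begin{equation}\label{eq:one}
\mathbb E[\Gamma_{\rm new}-\Gamma_{\rm old}]\le\frac a2\,(C-\lambda^k).
\end{equation}

If $u$ and $v$ are not added to $J$, then $\Gamma$ increases by at most $\lambda^{k+1}$. If they are added, $v$ contributes zero and no contribution increases. Take a simple path $u=u_0,u_1,\dots$ inside the old scaffold from $u$ to the old set $J$. Its length is at least $k$. The distance from $u_j$ to $J$ was at least $k-j$, and is now at most $j$. With $h=\lceil k/2\rceil$, the decrease in $\Gamma$ is therefore at least
\begin{align}
G&=\sum_{j=0}^{h-1}(\lambda^{k-j}-\lambda^j)
=\frac{\lambda^{k+1}-\lambda^{k+1-h}-\lambda^h+1}{\lambda-1}\nonumber\\
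&\ge\frac{\lambda^{k+1}-(1+\lambda)\lambda^{k/2}}{\lambda-1}.
\end{align}
For odd $k$, the last step uses $2\sqrt\lambda\le1+\lambda$. Since $G\ge0$, the expected change is at most
\begin{align}
s^2\lambda^{k+1}-(1-s^2)G&\le-a\lambda^k+b(1+\lambda)\lambda^{k/2}\nonumber\\
&\le a\big(\sqrt C\,\lambda^{k/2}-\lambda^k\big).
\end{align}
Equation~\eqref{eq:one} follows from $\sqrt C\,\lambda^{k/2}\le(C+\lambda^k)/2$.

\medskip
{\em Several packets.}
Let $P$ be a set of links whose tails lie in $A$, and let $P^+$ be the set of their heads. Suppose that the links of $P$ are flagged independently, each with probability at least $1-s^2$. Let $J'$ be $J$ together with the ends of the flagged links. Let $\Lambda(P,J)$ be the maximum of $\lambda^{d(u,J)}$ over the tails $u$, with $\Lambda(\emptyset,J)=0$.

Start from an optimal scaffold for $(A,J)$ and apply Eq.~\eqref{eq:one} to the links one at a time, beginning with a link that attains the maximum. Keeping the negative term only for this first link gives
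\begin{equation}\label{eq:many}
\mathbb E\,\Phi(A\cup P^+,J')\le\Phi(A,J)+\frac a2\big(C|P|-\Lambda(P,J)\big).
\end{equation}

\medskip
{\em The quantum evolution.}
Let $Q_v$ project onto the states in which the memory of $v$ is idle and its ports are empty. Here the ports are the incoming ones before the node acts, and the outgoing ones after it acts. For initiators, take the idle subspace to be zero. The projectors $Q_v$ commute, and their joint measurement defines the set $A$ of \emph{active} nodes, those with $Q_v=0$. For each value of $J$, this makes $\Phi(A,J)$ an observable. We follow its expectation value without ever measuring it. Initially the value is zero.

Consider first the operations at the nodes. Let $E_v$ be the image of $Q_v^{\rm out}$ under the adjoint of the channel applied by $v$. The relay property gives $E_vQ_v^{\rm in}=Q_v^{\rm in}$, so $E_v$ commutes with $Q_v^{\rm in}$. In the Heisenberg picture, the potential becomes
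\begin{equation}
\sum_{A'}\Phi(A',J)\bigotimes_{v\in A'}(I-E_v)\bigotimes_{v\notin A'}E_v .
\end{equation}
On a joint eigenvector of all $E_v$ and $Q_v^{\rm in}$ with active set $A$, its eigenvalue is an average of $\Phi(A',J)$ over subsets $A'\subseteq A$. By monotonicity, the expectation of $\Phi$ does not increase.

Now consider the links. For one link, take the measurement that reports both the flag and whether the output is occupied. A vacuum input gives a definite outcome, so every effect of this measurement commutes with $\ket{\vac}\bra{\vac}$. The Heisenberg image of the new potential is therefore block diagonal with respect to the set $B$ of non-idle memories and the set $P$ of occupied links. In such a block, the old active set $A$ consists of $B$ and the tails of $P$. The new active set is contained in $B\cup P^+$, and only links in $P$ can be flagged. By monotonicity, the image is bounded in this block by
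\begin{equation}
\sum_{Y\subseteq P}\Phi(A\cup P^+,J_Y)\bigotimes_{e\in Y}(I-F^\dag F)\bigotimes_{e\in P\setminus Y}F^\dag F,
\end{equation}
where $J_Y$ is $J$ together with the ends of the links in $Y$. This operator is diagonal in a product eigenbasis of $F^\dag F$. Each eigenvalue is an expectation over independent flags of probability at least $1-s^2$, and is bounded by the right-hand side of Eq.~\eqref{eq:many}.

Let $\Phi_t$ be the expected potential after round $t$, and let $P_t$ be the set of links occupied in that round. Averaging over the earlier flags, we have shown that
\begin{equation}
\Phi_t\le\Phi_{t-1}+\frac a2\big(C\,\mathbb E|P_t|-\mathbb E\,\Lambda(P_t,J_{t-1})\big).
\end{equation}
Sum over $t$, use $\Phi_0=0\le\Phi_T$, and average over the randomness. This gives $\sum_t\mathbb E\,\Lambda(P_t,J_{t-1})\le CM$. Since $\mathbb E\,\Lambda(P_t,J_{t-1})\ge\lambda^rw_t(r)$, Eq.~\eqref{eq:loc} follows. For $\lambda=1/s$, one has $C=4(1+s)^2\le16$.
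\qed

\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

In round $t$, call a node \emph{lit} if its distance from $J_{t-1}$ is less than $r$, and call a link lit if its tail is lit. Block all other links. Theorem~\ref{thm:loc} and Eq.~\eqref{eq:r} give $w\le\delta^2/4$. By Lemma~\ref{lem:block}, the truncated run is within trace distance $\delta$ of the original, flags included.

In the original run, the expected number of flags is at most $M$, so $\mathbb E|J_T|\le3M$. Put $R=3M/\delta$. Markov's inequality gives $\Pr(|J_T|>R)\le\delta$ in the original run, and hence
\begin{equation}\label{eq:markov}
\Pr(|J_T|>R)\le2\delta
\end{equation}
in the truncated run. It remains to implement the truncated run.

\medskip
{\em Part 1.}
Before each round, the newly revealed nodes \emph{announce} themselves by flooding a signal for $r-1$ steps, with each node forwarding it at most once. The first announcement is made by the initiators. Every node then knows whether it is lit, and the signals use only lit links.

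Next, each node applies its original operation. An unlit node discards the contents of its outgoing ports and sends nothing. A lit node applies the channel $\link$ to each outgoing port itself, recording the flag. It then sends the flag and the output register, vacuum level included, as the contents of one definite packet. The recipient places the register in its incoming port, and uses the vacuum if nothing arrives. Both ends of a flagged link now know that they are revealed.

This reproduces the truncated run exactly, with the same initiators. Each original round takes $r$ rounds and uses each lit link at most twice. At most $|J_T|V(r)$ links are ever lit, and Eq.~\eqref{eq:markov} completes the proof.

\medskip
{\em Part 2.}
Call a connected component of the graph formed by the lit links a \emph{cluster}. Clusters only grow and merge, and each contains an initiator. Given the randomness and the flags, the state of the truncated run is a product over the clusters and the remaining nodes. The \emph{map} of a cluster lists its lit links, with the identifiers, degrees, port numbers and inputs at their ends.

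The classical protocol keeps every member of a cluster informed of its map. The flags of a cluster in round $t$ are sampled from their conditional distribution, using a fresh portion of the shared randomness indexed by $t$ and by the smallest identifier in the cluster. From the map, each member can recompute the histories of all earlier clusters contained in the present one, and hence the present density matrix. All members thus obtain the same flags without communicating. The final outputs are sampled in the same way, and nodes outside the clusters sample their own.

Communication is needed only when new nodes are revealed. These nodes announce themselves as in Part~1, and newly lit nodes notify their neighbours. Each cluster that contains an announced node then rebuilds its map: the ends of each lit link exchange their data and flood it through the cluster. If $L$ links are lit in total, this update takes $O(L^2)$ messages.

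To obtain a worst-case bound, \emph{freeze} a cluster whenever it would make an announcement while having more than $R$ revealed nodes. A frozen cluster makes no announcements and gives arbitrary outputs. It still takes part in updates started by others, and a cluster that merges with it becomes frozen. By Eq.~\eqref{eq:markov}, freezing occurs with probability at most $2\delta$, so the total error is at most $3\delta$.

For each initiator, the clusters containing it announce at most $R$ nodes altogether. Thus at most $MR$ nodes are announced, there are at most $MR$ updates, and $L\le MRV(r)$. The bound on $L$ also fixes in advance how many rounds to reserve for an update. The number of messages is $O((MR)^3V(r)^2)=O(M^6V(r)^2/\delta^3)$, with an absolute constant.
\qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

By Theorem~\ref{thm:sim} and Eq.~\eqref{eq:vol}, $O(M^{1+\log(\Delta-1)/\log\lambda})$ links suffice for every fixed $\lambda\in(1,s^{-2})$. Letting $\lambda\to s^{-2}$ proves the first part.

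For the second part, let $h\ge1$, $N_0=(\Delta-1)^h$ and $k=\lceil2s^{-2(h+1)}\rceil$. Take $k$ complete $(\Delta-1)$-ary trees of height $h$, and attach their roots to different nodes of a path. Attach one further node $x'$ to each leaf $x$. The roots are the initiators. Each leaf $x$ has an input $\sigma_x=\pm1$, and each node $x'$ outputs a qubit. The initial state is a product.

Each root emits one particle in the state $\ket\phi$, in a uniform superposition over its children. Each internal node converts $\ket\zeta$ into $\ket\phi$ and splits the particle in the same way. A leaf $x$ forwards it with the phase $\sigma_x$, and $x'$ stores the vacuum as $\ket0$ and $\ket\zeta$ as $\ket1$. Packets orthogonal to $\ket\zeta$ are discarded. The cost is $M=k(h+1)$, so that $N_0=M^{\alpha-o(1)}$ as $h\to\infty$.

If tree $j$ has no flags, which happens with probability $s^{2(h+1)}$, its output is
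\begin{equation}
\ket{W_j}=N_0^{-1/2}\sum_{x}\sigma_x\ket{x'} .
\end{equation}
Here the sum runs over the leaves of the tree, and $\ket{x'}$ is the state in which only the qubit at $x'$ is excited. Test each tree with the projector onto $\ket{W_j}$, and accept if at least one passes. The trees are independent, so the acceptance probability is at least $1-e^{-2}$.

Now run a simulation with definite routing on uniformly random signs. Condition on the shared randomness and on the history of occupied links. Let $X_j$ be the set of leaves of tree $j$ that have received a packet. The other leaves are relays that have never communicated. Their signs affect neither the probability of the history nor the conditional state $\rho$ of the output qubits. These signs therefore remain uniform, and independent of $\rho$ and of the other signs. Averaging over them, tree $j$ passes with probability
\begin{equation}
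\frac1{N_0}\Big(\sum_{x,y\in X_j}\sigma_x\sigma_y\rho^{(j)}_{x'y'}+\sum_{x\notin X_j}\rho^{(j)}_{x'x'}\Big)\le\frac{|X_j|+1}{N_0},
\end{equation}
where $\rho^{(j)}$ is the marginal of $\rho$ on that tree. If at most $L$ links are used, then $\sum_j|X_j|\le L$. Hence
\begin{equation}
1-e^{-2}-\delta\le2\delta+\frac{L+k}{N_0}.
\end{equation}
For $\delta\le1/10$, this gives $L\ge N_0/2-k$, which is $M^{\alpha-o(1)}$ when $\alpha>1$.
\qed

\section{Proof of Theorem \ref{thm:weld}}\label{app:weld}

{\em Lower bound.}
We use Theorem~1.2 of Ref.~\cite{legall} for one bit of data. It states that any classical protocol that delivers the bit through welded trees of height $n$ with probability at least $p>1/2$ sends $\Omega((p-1/2)^{1/5}2^{n/20})$ bits in the worst case. This holds with shared randomness, with $n$ known, and for any number of rounds.

The case $\kappa=0$ is trivial. Let $0<\kappa\le1$ and $\|F\|\le s=2^{-\kappa}$, and take a successful protocol of cost $M$. Apply the second part of Theorem~\ref{thm:sim} with $\lambda=2^\kappa$ and $\delta=1/24$. With $c=64\cdot24^2$, Eqs.~\eqref{eq:r} and \eqref{eq:vol} give $V(r)\le10(cM)^{1/\kappa}$. We obtain a classical protocol that succeeds with probability at least $5/8$ and sends
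\begin{equation}
O\big(n(cM)^{6+2/\kappa}\big)\le O\big(n(cM)^{8/\kappa}\big)
\end{equation}
bits. Therefore $(cM)^{8/\kappa}\ge c'2^{n/25}$ for an absolute constant $c'\in(0,1]$. It follows that $M\ge c^{-1}(c')^{1/8}2^{\kappa n/200}$.

\medskip
{\em Upper bound.}
We use a variant of the Grover walk of Refs.~\cite{lililuo,legall}. Because of the noise, the particle must arrive within $O(n)$ hops. A linear hitting time was proved for a related walk by Belovs \cite{belovs}; we give a direct estimate for ours.

Give each root a third, internal port. Every node maps incoming to outgoing amplitudes by the $3\times3$ unitary matrix with diagonal entries $-1/3$ and other entries $2/3$. It also converts $\ket\zeta$ into $\ket\phi$ and discards packets orthogonal to $\ket\zeta$. The sender injects a particle through its internal port. A particle that leaves through either internal port is absorbed there. Let $a_t$ be the amplitude for absorption at the receiver after $t$ hops when the links are noiseless. Then $a_0=0$ and $\sum_t|a_t|^2\le1$. With $\ell=2n+2\ge8$, we claim that
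\begin{equation}\label{eq:hit}
\sum_{t=1}^{4\ell}|a_t|^2\ge\frac1{256\,\ell^6}.
\end{equation}

For $|z|<1$, put $\tau(z)=\sum_ta_tz^t$. Let $f_{vv'}$ be the generating function of the amplitude entering $v$ from a neighbour $v'$. Let $3u_v$ be the sum of the incoming generating functions over the three ports of $v$. Then $f_{vv'}=z(2u_{v'}-f_{v'v})$, so that $(1-z^2)f_{vv'}=2z(u_{v'}-zu_v)$. Summing over the ports gives
\begin{equation}\label{eq:node}
\big[3(1-z^2)+2z^2\deg v\big]u_v-2z\sum_{v'\sim v}u_{v'}=(1-z^2)\,\epsilon_v,
\end{equation}
where $\epsilon_v$ is 1 at the sender and 0 elsewhere. At the receiver, $\tau=2u_v$.

The nodes fall into $\ell$ columns according to their distance from the sender. By induction on time, the amplitude on a link depends only on the columns of its tail and head, so $u_v$ is constant on each column. Rescale it by the square root of the size of the column, and take $z=ix$ with $0<x<1$. Put
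\begin{equation}
g=3(1-x^2),\qquad\omega=\sqrt8\,x .
\end{equation}
Equation~\eqref{eq:node} becomes a tridiagonal system with an $\ell\times\ell$ matrix $H$. The diagonal entries are $g$, except for $g+2x^2$ at the two ends. The off-diagonal entries are $-i\omega$, except for $-i\sqrt2\,\omega$ between the two middle columns.

The determinant of $H$ is a sum of positive terms indexed by the matchings of a path with $\ell$ vertices. A matched edge has weight $\omega^2$, or $2\omega^2$ in the middle, and an unmatched vertex has the weight of its diagonal entry. For a path with $j$ vertices and uniform weights $\omega^2$ and $g$, the sum $D_j$ satisfies $D_0=1$, $D_1=g$ and $D_j=gD_{j-1}+\omega^2D_{j-2}$. Hence $D_j\le(g+\omega)^j$. Since $2x^2\le\omega$,
\begin{equation}
\det H\le2\big(D_\ell+4x^2D_{\ell-1}+4x^4D_{\ell-2}\big)\le8(g+\omega)^\ell .
\end{equation}
By Cramer's rule,
\begin{equation}
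|\tau(ix)|=\frac{2\sqrt2\,(1+x^2)\,\omega^{\ell-1}}{\det H}\ge\frac14\,e^{-\ell g/\omega}.
\end{equation}

Choose $x=e^{-\gamma}$ with $\gamma=(\ln\ell)/\ell$. Then $g/\omega=(3/\sqrt2)\sinh\gamma\le5\gamma/2$, so $|\tau(ix)|\ge\ell^{-5/2}/4$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{t>4\ell}|a_t|x^t\le\frac{e^{-4\gamma\ell}}{\sqrt{2\gamma}}\le\ell^{-7/2}\le\frac{\ell^{-5/2}}8 .
\end{equation}
Thus $\sum_{t\le4\ell}|a_t|\ge\ell^{-5/2}/8$, and a second use of the same inequality proves Eq.~\eqref{eq:hit}.

With noisy links, the amplitude for arrival without flags is $2^{-\kappa t}a_t$. Let all nodes discard the particle after $4\ell$ hops. One trial then uses at most $4\ell$ packets, and reaches the receiver with probability at least $p_0=2^{-8\kappa\ell}/(256\,\ell^6)$. To send 1, the sender makes $\lceil2/p_0\rceil$ consecutive trials. To send 0, it stays silent. The receiver outputs 1 exactly when it absorbs a particle. The error probability is at most $e^{-2}$, and the cost is $O(n^72^{16\kappa n})$.
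\qed

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

$1\Rightarrow2$:
For noiseless links, the protocol of Appendix~\ref{app:weld} has cost $O(n^7)$ and error at most $e^{-2}$. Its simulation has cost polynomial in $n$ and error at most $e^{-2}+1/10<1/4$.

$2\Rightarrow3$:
If $\|F\|<1$, Theorem~\ref{thm:weld} shows that $M_n$ grows exponentially with $n$.

$3\Rightarrow1$:
If $F\ket\phi=\ket\zeta$, trace preservation forces $K_i\ket\phi=0$ for all $i\ge1$. The link therefore acts isometrically on the span of $\ket\phi$ and $\ket{\vac}$. Suppose that the packets of the noiseless protocol have dimension $d$, and replace each round by $d$ rounds. Encode the $j$th basis state as $\ket\phi$ in the $j$th of these rounds and the vacuum in the others. Encode the vacuum as the vacuum in all $d$ rounds. The recipient can invert the resulting isometry exactly. The number of packets is unchanged, and relays remain relays when empty buffers are counted as idle.
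\qed

\section{Proof of Theorem \ref{thm:lead}}\label{app:lead}

We use the edge-crossing construction from the classical lower bound \cite{kutten}. Take two copies of the given network with disjoint sets of identifiers, and suppose that the protocol sends at most $M$ packets on average in each. Choose an edge $\{u,v\}$ in the first copy and an edge $\{u',v'\}$ in the second, each carrying at most $M/m$ packets on average. Let $G_0$ be the disjoint union of the copies. Let $G_1$ be obtained by replacing the chosen edges with $\{u,u'\}$ and $\{v,v'\}$, using the same ports. Since the original network has no bridges, $G_1$ is connected.

In $G_0$, the protocol elects two leaders with probability at least $8/10$. In $G_1$, it does so with probability at most $1/10$. The final states of the nodes are thus at trace distance at least $7/10$.

In each graph, block the four links on which the graphs differ, in every round. The two truncated runs give the same state of the nodes and have the same removal probability $q$. Put $w_0=2M/m$. By Lemma~\ref{lem:block} applied to $G_0$, we have $q\le4w_0$, and the run on $G_0$ is within $2\sqrt{w_0}$ of the truncated run. By the last claim of the lemma, the run on $G_1$ is within $2y^{1/4}$ of the truncated run, where $y=w_0/(1-s^2)$. Hence
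\begin{equation}
\frac7{10}\le2\sqrt{y}+2y^{1/4}.
\end{equation}
Either $y\ge1$, or the right-hand side is at most $4y^{1/4}$. In both cases $y\ge(7/40)^4>1/1100$. Therefore $M\ge(1-s^2)m/2200$.
\qed

\end{document}
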